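# Complexity in the Ising $p$-spin Model: Discontinuous End of the Supersymmetric Phase above the Dynamical Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The annealed complexity of the Thouless–Anderson–Palmer (TAP) solutions of the Ising $p$-spin model is studied above the dynamical temperature $T_d$, for $p\ge3$, in zero field and under Plefka's condition. At lower temperatures the supersymmetric (SUSY) solution is predicted to give way where its replicon eigenvalue vanishes. We prove that for $T>T_d$ the physical SUSY branch has no such point: it is strictly stable up to and including its threshold. It nevertheless ceases to dominate strictly before the threshold, and the order parameter jumps there. Near the threshold the mean number of TAP minima exceeds the one step replica symmetry breaking value by an exponential factor. For $T\ge\sqrt p/2$ the jump leads to a non-SUSY solution with positive replicon. For large $p$ and $T_d<T\le\sqrt{p/2}$ the jump occurs at positive complexity, and the excess of minima is present in typical samples.

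## I. Introduction

Mean-field glasses have exponentially many metastable states, and there are two ways to count them. One is the Legendre transform of the one step replica symmetry breaking (1RSB) free energy [2]. The other is a direct count of the solutions of the TAP equations [3,4]. The two agree on the saddle point that preserves the Becchi–Rouet–Stora–Tyutin (BRST) supersymmetry. The resulting curve ends in a cusp, at the threshold free energy $f_{\rm th}$.

In the Ising $p$-spin model below $T_d$, the replicon eigenvalue [5] vanishes before the cusp, at the Gardner free energy $f_G$ [6]. Crisanti, Leuzzi and Rizzo [1] found that a non-SUSY saddle point crosses the SUSY one exactly there and takes over continuously. The same happens in a spherical model [7]. They explained the coincidence by showing that a vanishing replicon is *sufficient* to make the saddle point degenerate.

Here we ask whether it is *necessary*. Can the SUSY solution stop counting the states while it is still strictly stable?

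It can, and above $T_d$ it always does. The reason is an exact identity relating the slope of the 1RSB curve to the determinant of the TAP Hessian. It puts the Gardner point before the cusp when the Parisi parameter is between zero and one, and the cusp first when it exceeds one. A dominant solution without soft modes can always be continued in the free energy, whereas the SUSY branch cannot be continued through its cusp. It must therefore have been overtaken earlier, by a jump.

The link between SUSY breaking and a soft mode is due to Refs. [8]. Rigorous work includes an upper bound on the annealed complexity for $p=2$ [10] and the asymptotics of the Bray–Moore determinant [11]. The closest results are those of Boursier [12], extended by Pei [13]. They identify the SUSY exponent, below the equilibrium free energy, with the probability that a state exists. Boursier also gives spherical examples in which the annealed count is larger. The discontinuous transition found here does not seem to have been predicted.

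In Sec. II we recall the model and its 1RSB complexity. In Sec. III we write the TAP complexity as a maximum. In Sec. IV we state the results and establish the transition. In Sec. V we study the Hessian, and Sec. VI contains the conclusions. The Kac–Rice estimates and the large $p$ analysis are in the appendices.

## II. Model

Let $p\ge3$ and $\beta=1/T$. The Hamiltonian, multiplied by $-\beta$, is
$$H(m)=\frac{\beta}{\sqrt{2N^{p-1}}}\sum_{i_1,\dots,i_p=1}^NJ_{i_1\dots i_p}m_{i_1}\cdots m_{i_p},$$
with independent standard Gaussian couplings. We include repeated indices, so that the covariance is exactly $N\xi(m\cdot\tilde m/N)$, with $\xi(q)=\beta^2q^p/2$. Set
$$\mu=\xi'(1),\qquad\kappa=\frac{p-1}p,\qquad a=\xi'(q),\qquad c=\frac{p-1}q,\qquad b=(1-q)\xi''(q).$$
Then $\xi''=ca$, and maximizing over $q$ gives $b\le\mu/2$.

We write $m=\tanh y$, $m'=1-m^2$, $\ell=\log2\cosh y$ and $s=\ell-ym$. With $q=|m|^2/N$, the TAP free energy is given by
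$$G=-\beta F_{TAP}=H+\sum_is(y_i)+N\Omega(q),\qquad\Omega(q)=\tfrac12[\xi(1)-\xi(q)-(1-q)a].$$
The TAP equations read $\nabla H=y+bm$. We label solutions by $\phi=G/N=-\beta f$, so that **large $\phi$ means low free energy**. A minimum always means a local minimum of $F_{TAP}$.

### A. The 1RSB complexity as a Legendre transform

Let $\gamma_a$ be the centered Gaussian density of variance $a$. Let $\nu_{x,a}\propto e^{x\ell}\gamma_a$, where $x$ is the Parisi parameter, and let $Q(x,a)$ be the mean of $m^2$ under $\nu_{x,a}$. The 1RSB potential and its $q$-derivative are
$$\mathcal P(x,q)=\log\int e^{x\ell}\gamma_a+x\Omega-\frac{x^2}2\kappa aq,\qquad\mathcal P_q=k(Q-q),\qquad k=\frac{x(x-1)}2\xi''.\tag1$$

We have $Q_x={\rm Cov}(m^2,\ell)>0$, and $Q$ runs from $0$ to $1$ as $x$ runs over $\mathbb R$. Hence $Q=q$ defines an analytic function $x(q)$ on $(0,1)$, which tends to infinity as $q\to1$. We call $\nu_q=\nu_{x(q),a}$ the *SUSY solutions*. Their level and complexity are
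$$\phi(q)=\mathcal P_x,\qquad S(q)=\mathcal P-x\mathcal P_x,\qquad\text{so that}\quad S'=-x\phi'.\tag2$$
Their replicon is $\Lambda=1-\xi''\langle m'^2\rangle$.

The dynamical temperature $T_d$ is the largest $T$ at which $x(q)=1$ has a solution. Since $0<Q_a(1,a)=\langle m'^2\rangle\le1$, a solution exists for every $T\le T_d$, and $x(q)>1$ for small $q$. For $T>T_d$ we have $x(q)>1$ for all $q$.

The *physical branch* $\mathcal B$ is the closure in $(0,1)$ of $\{q:\Lambda>0,\ \phi'(q)>0\}$. As in Ref. [1], this discards the part of the curve that turns back at the cusp. We do not assume that $\mathcal B$ is an interval. We define
$$\Sigma_{1RSB}(\phi)=\sup\{S(q):q\in\mathcal B,\ \phi(q)=\phi\}.$$
The threshold $q_{\rm th}$ is a point where $S$ is maximal on $\mathcal B$. We put $\Sigma_{\rm th}=S(q_{\rm th})$ and $\phi_{\rm th}=\phi(q_{\rm th})$.

## III. TAP complexity as a maximum over field distributions

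The order parameter is the distribution $\rho$ of the fields $y_i$. With brackets denoting averages over $\rho$, set
$$q=\langle m^2\rangle,\qquad r=\langle ym\rangle,\qquad\delta=r-a(1-q),\qquad\chi=b-2a+\delta/q,$$
$$R=\langle m'^2\rangle,\qquad A_0=\langle m^2m'\rangle,\qquad A_1=\langle ymm'\rangle,\qquad A_2=\langle y^2m'\rangle.$$
With KL the relative entropy, define
$$\mathcal S=-{\rm KL}(\rho|\gamma_a)+\frac{\kappa\delta^2}{2aq},\qquad\mathcal F=\langle\ell\rangle-\kappa\delta+\Omega,$$
$$\Lambda=1-\xi''R,\qquad\Theta=(1-cA_1)^2+cA_0(\chi-cA_2).$$

Plefka's condition [9] is $\Lambda\ge0$. The number $\Theta$ is the determinant of the finite rank part of the Hessian (Sec. V), and $\Theta=0$ is the soft mode condition of Refs. [8].

A *profile* is a probability density with finite second moment and finite differential entropy ${\rm Ent}$. We call it *gapped* if $\Lambda>0$ and $\Theta>0$.

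Let $\mathcal N(\phi,\epsilon)$ count the nonzero TAP solutions with $|G/N-\phi|<\epsilon$ whose empirical field distribution has $\Lambda\ge0$. In App. A we prove the following form of the Bray–Moore–Rieger formula.

**Proposition 1.** *As $N\to\infty$ and then $\epsilon\to0$, both the upper and the lower limit of $N^{-1}\log\mathbb E\,\mathcal N(\phi,\epsilon)$ equal*
$$\Sigma(\phi)=\sup\{\mathcal S(\rho):\ \mathcal F(\rho)=\phi,\ \Lambda(\rho)\ge0\}.\tag3$$

A maximizer in Eq. (3) is called *dominant*. A *local maximizer* is a local maximum of $\mathcal S$ on a level set of $\mathcal F$, in the Wasserstein metric $W_1$. We use two facts repeatedly.

*Compactness.* Put $t^2=\langle y^2\rangle/a$. The bounds ${\rm Ent}\le\frac12\log(2\pi e\langle y^2\rangle)$ and $\delta^2\le q\langle y^2\rangle+a^2$ give
$$\mathcal S\le\log t-\frac{t^2}{2p}+\frac{1+\mu}2,\qquad\text{while}\quad\mu t^2\ge\max\{\langle y^2\rangle,q^{2-p}\}.\tag4$$
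Also $1-q\ge e^{-2\langle|y|\rangle}$. On a superlevel set of $\mathcal S$, therefore, $\langle y^2\rangle$ is bounded and $q$ stays away from $0$ and $1$. There $\mathcal S$ is upper semicontinuous and $\mathcal F,\Lambda,\Theta$ are continuous, so these sets are compact.

*Perturbations.* All four functionals are smooth along $(1+\epsilon w)\rho$, for bounded centered $w$. The first variations of $\mathcal F$ and $\Theta$ are analytic functions of $y$ that grow linearly in $|y|$. That of $\Lambda$ is a nonconstant polynomial in $m^2$. Hence such perturbations move $(\mathcal F,\Lambda)$ in any direction of the plane, and they can move $\Theta$ either way.

It follows that $\Sigma$ is finite on an open set, on which it is continuous and attained.

Completing a square gives, for every $x$ and $\rho$,
$$\mathcal S+x\mathcal F=\mathcal P(x,q)-{\rm KL}(\rho|\nu_{x,a})+\frac{\kappa\langle\psi\rangle^2}{2aq},\qquad\psi=ym-am'-xam^2.\tag5$$
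Under $\nu_{x,a}$, integration by parts gives $\langle\psi w\rangle=a\langle mw'\rangle$, and in particular $\langle\psi\rangle=0$. So $\nu_q$ is a stationary point of $\mathcal S+x(q)\mathcal F$, with $\mathcal F=\phi(q)$ and $\mathcal S=S(q)$.

The converse is a version of the soft mode argument of Refs. [8].

**Lemma 2.** *A local maximizer with $\Theta\ne0$ is a SUSY solution.*

*Proof.* Its density is positive almost everywhere. Otherwise, moving a mass $\epsilon$ to a bounded set where it vanishes would gain $\epsilon\log(1/\epsilon)$ and, after restoring $\mathcal F$, cost $O(\epsilon)$.

With a Lagrange multiplier $x$, stationarity gives
$$\rho\propto\exp\{x\ell-(y^2-2\eta ym-\zeta m^2)/2a\},$$
$$\eta=\kappa(\delta/q-xa),\qquad\zeta=c[\langle y^2\rangle-a-\delta^2/q-xa^2(1-q)]+2\eta(a-b).$$
Integrating by parts against $m$ and against $y$, we find
$$\delta=(xa+\eta)q+\eta A_1+\zeta A_0,\qquad\langle y^2\rangle=a+(xa+\eta)r+\eta A_2+\zeta A_1.$$
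The definition of $\eta$ reads $\delta=(xa+\eta)q+\eta/c$. Substitution yields
$$(1-cA_1)\eta-cA_0\zeta=0,\qquad(\chi-cA_2)\eta+(1-cA_1)\zeta=0.$$
This system has determinant $\Theta$, so $\eta=\zeta=0$. These are the BRST relations of Ref. [1], and they give $\rho=\nu_q$. ∎

## IV. The complexity above the dynamical temperature

Our main results are the following.

**Theorem 1.** *Let $p\ge3$.*

*(i) The branch $\mathcal B$ contains a point with $\Lambda=0$ if and only if $T\le T_d$. For $T>T_d$, every $\nu_q$ with $q\in\mathcal B$ is gapped.*

*Assume from now on that $T>T_d$.*

*(ii) There is $d>0$ such that $\Sigma(\phi)\ge\Sigma_{\rm th}+d$ for all $\phi$ near $\phi_{\rm th}$. This lower bound also holds when only minima are counted.*

*(iii) There is a finite $\phi_*>\phi_{\rm th}$ such that $\Sigma=\Sigma_{1RSB}$ on $[\phi_*,\infty)$, but on no larger half-line. At $\phi_*$ there are two distinct dominant profiles. One is a gapped SUSY solution. The other, $\rho_*$, has $\Lambda\Theta\le0$ and is a limit of dominant profiles along a sequence $\phi_n\uparrow\phi_*$.*

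*(iv) If $T\ge\sqrt p/2$, then $\rho_*$ is not SUSY, and it has $\Lambda>0$ and $\Theta=0$.*

*(v) For $T$ close enough to $T_d$, we have $\Sigma_{\rm th}>0$.*

**Theorem 2.** *There is $p_0$ such that, for $p\ge p_0$ and $T_d<T\le\sqrt{p/2}$, the following hold.*

*(i) $\Sigma(\phi_*)>0$.*

*(ii) There is $d>0$ such that, for every $\phi$ near $\phi_{\rm th}$ and every $\epsilon>0$, with probability tending to one $\mathcal N(\phi,\epsilon)$ includes at least $e^{N(\Sigma_{\rm th}+d)}$ minima.*

*(iii) If also $T\ge\sqrt p/2$, then for every $\phi$ near $\phi_*$, $N^{-1}\log\mathcal N(\phi,\epsilon)\to\Sigma(\phi)$ in probability as $N\to\infty$ and then $\epsilon\to0$.*

Theorem 1 is proved in this section, and Theorem 2 in App. C.

### A. The order of the Gardner point and the cusp

Under $\nu_{x,a}$, integration by parts gives
$$A_1=a[R+(x-2)A_0],\qquad A_2=a(1-Q)+(x-2)aA_1,$$
$$\langle\psi\ell\rangle=aQ,\qquad\langle\psi m^2\rangle=2aA_0,\qquad\langle\psi^2\rangle=aQ+a^2(R-xA_0).\tag6$$

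At $\nu_q$ put $\alpha=\xi''A_0$, $V={\rm Var}(m^2)$ and $L=\Lambda+x\alpha$. Then $\langle\psi^2\rangle=aq/\kappa-a^2L/\xi''$. The heat equation for $\gamma_a$ gives
$$\lambda:=1-\xi''Q_a=\Lambda+2(1-x)\alpha-kV.\tag7$$
Using $\delta=xaq$ and Eq. (6), we see that $\Theta$ factorizes:
$$\Theta=\Lambda[\Lambda+(2-x)\alpha]=(\lambda+kV)L+4k\alpha^2/\xi''.\tag8$$
Finally, let $\Pi=\mathcal P_{xx}={\rm Var}(\ell)-\kappa aq$. Differentiation along the curve gives
$$Q_xx'=\lambda,\qquad Q_x\phi'=\Pi\lambda+kQ_x^2.\tag9$$

**Lemma 3.** *At a SUSY solution with $x>0$ and $\Lambda\ge0$, we have $\Pi>0$ and*
$$\frac{Q_x}\Pi\,\phi'(q)=\frac\Theta L-k\,\mathcal V\qquad\text{with }\mathcal V>0.\tag{10}$$

*Proof.* By Eq. (6), for every real $u$,
$$V+2uQ_x+u^2\Pi={\rm Var}\big(m^2+u(\ell-\kappa\psi)\big)+\frac L{\xi''}\Big(\kappa au+\frac{2\alpha}L\Big)^2-\frac{4\alpha^2}{\xi''L}.$$
Since $L>0$, the coefficient of $u^2$ shows that $\Pi>0$. Take $u=-Q_x/\Pi$, and let $\mathcal V$ be the sum of the first two terms on the right. It is positive, because $m^2$ is bounded and nonconstant while $\ell-\kappa\psi$ is unbounded. Thus $Q_x^2/\Pi=V-\mathcal V+4\alpha^2/(\xi''L)$. Inserting this in Eq. (9) and using Eq. (8) proves the claim. ∎

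The sign of $k$ now decides the order. For $0<x<1$ and $\Lambda\ge0$ we have $\Theta\ge0$ and $k<0$, so $\phi'>0$. *No cusp can then precede the Gardner point*, in agreement with the numerical findings of Refs. [1,6]. For $x>1$, on the other hand, $\Lambda\ge0$ and $\phi'\ge0$ force $\Theta>0$, and hence $\Lambda>0$.

*Proof of Theorem 1(i).* The last observation settles the case $T>T_d$.

For $T\le T_d$, let $q_+$ be the largest root of $x(q)=1$. Just to its right, $x>1$ and $x'>0$. Equations (7) and (9) give $\Lambda>0$ and $\phi'>0$ there, so $q_+\in\mathcal B$.

Now decrease $q$. As long as $\Lambda>0$ and $0<x\le1$, Eqs. (7) and (10) show that $x$ decreases and that we stay in $\mathcal B$. We cannot approach $q=0$, where $x>1$. Nor can we reach $x=0$, where the Gaussian Poincaré inequality gives $q\le aR$ and so $\Lambda\le2-p$. Hence we reach $\Lambda=0$. ∎

*Proof of Theorem 1(v).* At $T_d$ we have $Q(1,\xi'(u))\le u$, strictly for small $u$. Equation (1) then gives
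$$S(q_+)=\frac12\int_0^{q_+}\xi''(u)[u-Q(1,\xi'(u))]\,du>0.$$
At a point just to the right of $q_+$, the three quantities $S,\Lambda,\phi'$ are positive. They remain so at nearby temperatures. ∎

### B. The transition point

**Lemma 4.** *For $T>T_d$, a gapped local maximizer is a solution $\nu_{q_0}$ with $q_0$ in the interior of $\mathcal B$.*

*Proof.* By Lemma 2 it equals some $\nu_{q_0}$.

*Step 1: $\phi'(q_0)\ge0$.* Suppose that $\phi'<0$. Then $\lambda<0$ and $x'<0$ by Eq. (9).

Consider the exponential family through $\nu_{q_0}$ generated by $y^2,ym,m^2,\ell$. It contains the SUSY curve, and its tangent vectors are the centered combinations $w$ of these four functions. Put $\dot q=\langle wm^2\rangle$ and $\bar w=w-\xi''\dot q\,\partial_a\log\nu_{x,a}$. Then $\langle\bar wm^2\rangle=\lambda\dot q$, so $w\mapsto\bar w$ is a bijection. Since $\mathcal P_{qq}=-k\lambda$, Eq. (5) shows that the Hessian of $\mathcal S+x\mathcal F$ is
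$$\mathcal H(w)=\frac k{|\lambda|}\langle\bar wm^2\rangle^2+\frac\kappa{aq}\langle\bar w\psi\rangle^2-\langle\bar w^2\rangle.$$

If $\mathcal H\le0$, the matrix ${\rm diag}(|\lambda|/k,\,aq/\kappa)$ minus the covariance matrix of $(m^2,\psi)$ is positive semidefinite. By Eqs. (6) and (8) its determinant is $-a^2\Theta/(k\xi'')<0$. So $\mathcal H(w)>0$ for some $w$.

Let $w_0$ be the tangent to the SUSY curve. Differentiating the stationarity condition gives $\mathcal H(w_0,\cdot)=-x'\,d\mathcal F$, so $\mathcal H(w_0)=-x'\phi'<0$. The vector $w-w_0\,\mathcal H(w,w_0)/\mathcal H(w_0)$ is then tangent to the level set of $\mathcal F$, and $\mathcal H$ is positive on it. This contradicts local maximality.

*Step 2: continuation.* The function $\phi(q)$ is analytic, and it is unbounded (App. B). So there is a neighborhood of $\nu_{q_0}$ with three properties: all its profiles are gapped, $\nu_{q_0}$ is maximal in it at level $\phi_0=\phi(q_0)$, and it contains no other SUSY solution of that level. Take a closed ball $\mathcal U$ around $\nu_{q_0}$ inside it. By Lemma 2, $\nu_{q_0}$ is the only maximizer in $\mathcal U$ at level $\phi_0$.

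By compactness and perturbation, maximizers in $\mathcal U$ exist at nearby levels $\phi$ and converge to $\nu_{q_0}$ as $\phi\to\phi_0$. They are eventually interior to $\mathcal U$. By Lemma 2 and Step 1 they are SUSY solutions with $\phi'\ge0$.

Such solutions exist at levels both above and below $\phi_0$. Since $\phi'$ has a constant sign on each side of $q_0$, it is positive on both sides. ∎

*Proof of Theorem 1(ii).* Appendix B shows that dominant profiles exist and are gapped for all large $\phi$. So $\mathcal B$ is nonempty by Lemma 4, and $q_{\rm th}$ exists by compactness.

By Eq. (2), $S$ is strictly decreasing on each interval of $\mathcal B$, so $q_{\rm th}$ is not an interior point. Yet $\nu_{q_{\rm th}}$ is gapped by part (i). By Lemma 4 it is not a local maximizer. Hence some gapped profile has $\mathcal F=\phi_{\rm th}$ and $\mathcal S>\Sigma_{\rm th}$. Perturbing it covers all nearby levels. Lemma 5 below gives the statement about minima. ∎

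*Proof of Theorem 1(iii).* Let $I$ be the set of levels at which some $\nu_q$ with $q\in\mathcal B$ is dominant. By part (i) and Lemma 4, these are exactly the levels with a gapped dominant profile. The set $I$ contains all large $\phi$ and does not contain $\phi_{\rm th}$. Let $(\phi_*,\infty)$ be the largest open half-line in $I$.

At each level in $I$ the dominant $q$ is interior to $\mathcal B$, so $\Sigma$ is larger immediately to the left. Being continuous, $\Sigma$ is decreasing on $(\phi_*,\infty)$. As $\phi\downarrow\phi_*$, the dominant SUSY solutions therefore stay in a compact set. Any limit belongs to $\mathcal B$ and is dominant. Thus $\phi_*\in I$, and $\phi_*>\phi_{\rm th}$.

By maximality of the half-line there are levels $\phi_n\uparrow\phi_*$ outside $I$. Their dominant profiles have $\Lambda\Theta\le0$. A subsequence converges to the required $\rho_*$. ∎

*Proof of Theorem 1(iv).* Here $\mu\le2$, so $b\le1$, and every profile has $\Lambda>1-b\ge0$. By Lemma 2 it suffices to exclude $\rho_*=\nu_{q_0}$.

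Such a $q_0$ lies outside $\mathcal B$, so $\phi$ is strictly decreasing near it. As $\phi(q)\to\infty$ for $q\to1$, there is a first $q_1>q_0$ with $\phi(q_1)=\phi_*$.

For $x\ge x(q)$ we have $Q\ge q$. Equation (6) and $b\le1$ give
$$\langle\psi^2\rangle<aQ+a^2(1-q)\le aQ/\kappa.$$
By Cauchy–Schwarz, ${\rm Var}(\ell)\ge(aQ)^2/\langle\psi^2\rangle>\kappa aq$, that is, $\mathcal P_{xx}>0$. Moreover $\mathcal P_x\ge xa(Q-\kappa q)\to\infty$ as $x\to\infty$.

So on $[q_0,q_1]$ the equation $\mathcal P_x=\phi_*$ has a smooth solution $\hat x(q)\ge x(q)$, with equality only at the two ends. In between, by Eq. (1),
$$\frac d{dq}\big[\mathcal P(\hat x,q)-\hat x\phi_*\big]=k(Q-q)>0.$$
Hence $S(q_1)>S(q_0)$, and $\nu_{q_0}$ is not dominant. ∎

## V. Gapped profiles and the spectrum of the Hessian

Condition on $\nabla H(m)=y+bm$. Euler's identity fixes $\nabla^2H\,m=(p-1)(y+bm)$, and the block of $\nabla^2H$ orthogonal to $m$ is independent of the gradient. Therefore
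$$M:=-\nabla^2G=K+bP-PWP,\qquad K=D+\frac cN\big(\chi\,mm^T-ym^T-my^T\big).\tag{11}$$
Here $D={\rm diag}(1/m_i')$, $P$ projects orthogonally to $m$, and $W$ is a GOE matrix with off-diagonal variance $\sigma^2=\xi''/N$.

A two by two determinant gives $\det K=\Theta\det D$. The form $K-D$ vanishes on $m^\perp$, so $D^{-1/2}KD^{-1/2}$ has at most one eigenvalue below $1$. Near a gapped profile, $K$ is thus uniformly positive.

The next lemma uses the Gaussian comparison method of Ref. [14]; related estimates are in Refs. [12,13].

**Lemma 5.** *Let $\rho$ be gapped. There is $\varepsilon>0$ with the following property. If the empirical field distribution is close enough to $\rho$ in $W_2$, then with conditional probability at least $1-e^{-\varepsilon N}$ we have $-\nabla^2G\succeq\varepsilon$ at all points of the cube within $\varepsilon\sqrt N$ of $m$.*

*The mean number of these "robust" minima, in any $W_2$-neighborhood of $\rho$, is at least $e^{N\mathcal S(\rho)-o(N)}$.*

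*Proof.* Let $g$ be a standard Gaussian vector. By the Sudakov–Fernique inequality,
$$-\mathbb E\lambda_{\min}(M)\le\mathbb E\max_{|v|=1}\big\{2\sigma|Pv|\,(g\cdot Pv)-v^T(K+bP)v\big\}.$$
For $\epsilon>0$, the expression in braces is at most $\epsilon-v^TKv+\sigma^2(Pg\cdot v)^2/(b+\epsilon)$. With $\epsilon_1=(1+\Lambda/2)\epsilon$, this is at most $-\Lambda\epsilon/2$ provided that
$$\sigma^2g^TP(K-\epsilon_1)^{-1}Pg\le b+\epsilon.$$
The left side concentrates at $b+(1-\Lambda)\epsilon_1+O(\epsilon^2)$, which is less than $b+\epsilon$ for small $\epsilon$. Gaussian concentration now gives $\lambda_{\min}(M)\ge\Lambda\epsilon/4$, except with exponentially small probability.

For a set $U$ of sites, replace $1/D_{ii}$ by $1$ on $U$ and by $\min(1,m_i'+2\eta)$ elsewhere, and call the result $D^U$. If $\eta$ and $|U|/N$ are small, all the strict inequalities above persist, because $y^2$ is uniformly integrable. A union bound then covers all sets with $|U|\le\eta'N$, for small $\eta'$.

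If $|\tilde m-m|\le\varepsilon\sqrt N$, the set $U=\{i:|\tilde m_i-m_i|>\eta\}$ has at most $\varepsilon^2N/\eta^2$ elements, and $D(\tilde m)\succeq D^U$. The other terms of the Hessian change by $O(\varepsilon)$ when the coupling tensor has injective norm $O(\sqrt N)$. This norm bound fails with exponentially small probability, also under the conditioning, and we include it in the definition of robust. The first claim follows.

For the second, Cauchy–Schwarz and Eq. (A3) below show that the exceptional event is negligible in the Kac–Rice lower bound of App. A. ∎

## VI. Conclusion

A vanishing replicon is not necessary for the SUSY phase to end. The physical branch has a Gardner point exactly when $T\le T_d$. Above $T_d$ it stays gapped, and it is overtaken before its threshold by a profile at a finite distance. The 1RSB Legendre transform then undercounts the minima on an interval of free energies where neither the replicon nor the isolated eigenvalue signals an instability.

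Three restrictions remain.

- Outside the range of Theorem 2 the results are annealed, and we do not claim that $\Sigma(\phi_*)$ is positive.
- For $T_d<T<\sqrt p/2$ we have not excluded that $\rho_*$ is a SUSY solution off the physical branch.
- The discontinuity proved is that of the order parameter. We have not shown that the slope of $\Sigma$ also jumps.

## Appendix A: The annealed count

Put $\Delta=r/q$, $z=y-\Delta m$ and $\mathcal E=(r+bq)/p$. On a solution Euler's identity gives $H=N\mathcal E$, so
$$G/N=\langle s\rangle+\mathcal E+\Omega=\mathcal F.\tag{A1}$$
The gradient $\nabla H$ has covariance $a+\xi''mm^T/N$. Its density at $y+bm$ is $p^{-1/2}(2\pi a)^{-N/2}e^{-N\mathcal Q_1}$, where
$$\mathcal Q_1=\frac{\langle z^2\rangle}{2a}+\frac{\mathcal E^2}{2\xi(q)},\qquad\text{and}\qquad\mathcal S={\rm Ent}-\tfrac12\log(2\pi a)-\mathcal Q_1+\tfrac12b(1-q).\tag{A2}$$
The Kac–Rice formula multiplies this density by $\mathbb E|\det M|$ and integrates over $dm=dy/\det D$.

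*The determinant.* We use the duality formulas of Refs. [16]. For real symmetric $X$ and independent $\tau_1,\tau_2\sim N(0,\sigma^2)$,
$$\mathbb E\det(X-W)=\mathbb E\det(X+i\tau_1),$$
$$\mathbb E\det(X-W)^2=\mathbb E\Big[\frac{(\tau_1-\tau_2)^4}{12\sigma^4}\det(X+i\tau_1)\det(X+i\tau_2)\Big].$$
By Schur complementation they also hold with $W$ and $i\tau_j$ replaced by $PWP$ and $i\tau_jP$.

Take $X=K+bP$ and shift each $\tau_j$ by $ib$. Each determinant on the right becomes $\mathcal Z\,d(\tau_j)$, where
$$\mathcal Z=e^{Nb(1-q)/2}\det D,\qquad d(\tau)=e^{-i\tau N(1-q)}\frac{\det(K+i\tau P)}{\det D}.$$
If $K-D$ has rank at most $4$ and $P$ has corank at most $2$, then
$$|d(\tau)|\le(1+\|K-D\|+|\tau|)^6\min\big\{e^{(1-\Lambda)\tau^2/2\sigma^2},\,(1+\tau^2)^{N/2}\big\}.$$
For the matrix of Eq. (11), $d(\sigma u)=\Theta e^{(1-\Lambda)u^2/2}+o(1)$ at fixed $u$. It follows that
$$\mathbb E\det M^2\le N^C(1+\|K-D\|)^{12}\mathcal Z^2,\qquad\mathbb E\det M=\big(\Theta/\sqrt\Lambda+o(1)\big)\mathcal Z.\tag{A3}$$
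The first bound holds whenever $\Lambda\ge0$. The second holds by dominated convergence, uniformly near a profile with $\Lambda>0$.

*Upper bound.* The integrand in $dy$ is at most $e^{N(\mathcal S-{\rm Ent})}$ times a polynomial in $N$, $\langle y^2\rangle$ and $1/q$. Here $\mathcal S-{\rm Ent}$ is the explicit function in Eq. (A2).

The estimates behind Eq. (4) bound the exponential by
$$(2\pi\langle y^2\rangle)^{-N/2}e^{N(\log t-t^2/2p+\mu/2)}.$$
In polar coordinates, the region $t>t_0$ thus contributes at most $e^{-Nt_0^2/4p}$ for large $t_0$.

On $t\le t_0$ we apply Sanov's theorem in $W_1$, with reference measure $\gamma_\mu$, and Varadhan's lemma. The exponent is upper semicontinuous because $a\le\mu$. This gives the upper bound in Eq. (3).

*Lower bound.* By perturbation we may assume that $\Lambda(\rho)>0$ and $\Theta(\rho)\ne0$. The vectors $y$ whose empirical distribution is $W_2$-close to $\rho$ occupy a volume at least $e^{N{\rm Ent}(\rho)-o(N)}$. On this set we use $\mathbb E|\det M|\ge|\mathbb E\det M|$ and Eqs. (A2) and (A3). ∎

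## Appendix B: Solutions of low free energy

**Lemma 6.** *Let $T>T_d$. For all large $\phi$, dominant profiles exist and are gapped.*

*Moreover, fix $E>0$. If $p$ is large enough and $\mu\ge1$, this holds for all $\phi\ge\phi_E=E\sqrt{\mu/p}$, and $\Sigma(\phi_E)\ge\log2-E^2$.*

*Proof.* Write $\epsilon=1-q$. We have $R,A_0\le\epsilon$, $A_1^2\le A_0A_2$ and $\chi\ge-2a$. Splitting the average at $|y|=\log(2/\epsilon)$ gives $A_2\le C\epsilon\log^2(2/\epsilon)$. Hence a profile is gapped if
$$p\epsilon\,[\mu+\log(2/\epsilon)]\le c_0,\tag{B1}$$
with $c_0$ a small absolute constant.

On the SUSY curve, $\phi(q)=\langle s\rangle+x\xi+a\epsilon+\Omega$, which tends to infinity as $q\to1$. For $x\ge1$ the inequality $e^{x\ell}\ge e^{xy}+e^{-xy}$ gives $\mathcal P\ge\log2+x^2\xi/2$. Therefore
$$S(q)\ge\log2-\frac{\phi(q)^2}{2\xi(q)}.\tag{B2}$$

*Fixed $p$.* As $\phi\to\infty$, Eqs. (B1) and (B2) give $\Sigma(\phi)\ge-(1+o(1))\phi^2/2\xi(1)$. A dominant profile has $r=p\phi+O(1)$ and $t^2\ge r^2/(p\xi(q))$. So Eq. (4) gives $\mathcal S\le-(1-o(1))\phi^2/2\xi(q)$. Hence $q\to1$, and Eq. (B1) applies.

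*Large $p$.* Since $1-Q(1,a)\le e^{-a/2}$, testing $q=1-1/p$ shows that $T>T_d$ implies $\mu\le6\log p$.

For large $\Delta$ and any $v>0$, Gibbs' inequality gives
$${\rm Ent}-\tfrac12\log(2\pi v)-\frac{\langle z^2\rangle}{2v}\le\log\int\gamma_v(y-\Delta m)\,dy\le\log2+\frac C\Delta+\frac{Cv}{\Delta^2}.\tag{B3}$$
For the last step, use $dz/dy\ge1-4\Delta e^{-\Delta/2}$ on the two half-lines $|y|\ge\Delta/4$, and $|z|\ge\frac\Delta2\min(|y|,1)$ between them.

Log-convexity of $x\mapsto\int\cosh^xy\,\gamma_a$ gives $1-Q\le4e^{-xa}$ for $x\ge2$. Thus $\phi(1-p^{-2})=O(\log p/p)<\phi_E$, and every level $\phi\ge\phi_E$ is reached by a gapped $\nu_q$ with $\epsilon\le p^{-2}$. With $\hat\phi=\phi\sqrt{p/\mu}$, Eq. (B2) yields
$$\Sigma(\phi)\ge\log2-\tfrac12\hat\phi^2(1+2/p).\tag{B4}$$

By Eq. (4), a dominant profile has $t^2\le Cp(\hat\phi^2+\log p)$. If $\phi\le4$, we use $q^{2-p}\le\mu t^2$. If $\phi>4$, we use $r\ge p\phi/2$, which gives $t^2\ge p\hat\phi^2q^{-p}/4$. In both cases $\epsilon\le C\log p/p$.

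Suppose that $\epsilon\ge p^{-5/4}$. Then $\langle s\rangle+\Omega+bq/p\le C\epsilon\log p$. So $r=p\phi(1-\theta)$, where $\theta=o(1)$ and $\theta=o(p\epsilon)$. In particular $\Delta\ge E\sqrt{p\mu}/2$. Equations (A2), (B3) and (B4) now give
$$\hat\phi^2(1-\theta)^2e^{p\epsilon}\le\hat\phi^2(1+2/p)+O(p^{-1/2}).$$
This forces $p\epsilon=O(p^{-1/2})$, a contradiction. Thus $\epsilon<p^{-5/4}$, and Eq. (B1) applies. ∎

## Appendix C: Typical samples

We use the Kac–Rice second moment method, as Subag did for the spherical model [15].

**Lemma 7.** *There is $\delta_0>0$ such that the following holds for large $p$ and $1\le\mu\le6\log p$. Let $\rho$ be an even gapped profile with $\mathcal S(\rho)\ge\log2-\delta_0$, and let $\epsilon>0$. Then, with probability tending to one, $\mathcal N(\mathcal F(\rho),\epsilon)$ includes at least $e^{N(\mathcal S(\rho)-\epsilon)}$ minima.*

*Proof.* Here $o(1)$ denotes a quantity that is small for large $p$ and small $\delta_0$.

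Equation (4) gives $1-q\le C\log p/p$. Hence $\Delta\ge\langle|y|\rangle-1\ge\frac13\log p$ and $b(1-q)=o(1)$. Equations (A2) and (B3), with $v=a$ and $v=2a$, then give
$$\mathcal E^2=o(\xi),\qquad\Delta^2=o(pa),\qquad\langle z^2\rangle\le2a,\qquad\mathcal Q_1\le2.\tag{C1}$$

*Pairs.* Let $X$ count the robust minima in a small $W_2$-ball around $\rho$. For a pair $m,\tilde m$, let $\varrho$ be the cosine of their angle.

The pairs with $\tilde m=\pm m$ contribute at most $2\mathbb EX$ to $\mathbb EX^2$. For all others, $|\varrho|$ stays away from $1$. Near $\varrho=1$ this follows from robustness. Near $\varrho=-1$ it follows by symmetry for even $p$, and for odd $p$ because both energies are positive and $H$ is Lipschitz. The joint law of the two gradients is therefore nondegenerate.

The block of each Hessian orthogonal to $m$ and $\tilde m$ is a GOE matrix, independent of both gradients and of the other entries of that Hessian. So the first bound in Eq. (A3) and Cauchy–Schwarz control the product of the determinants.

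As in App. A, when the ball shrinks, the exponent of these pairs is bounded by the supremum of
$$\Sigma_2={\rm Ent}(\pi)-\log(2\pi a)-\tfrac12\log(1-\vartheta^2)-\mathcal Q_2+b(1-q)$$
over couplings $\pi$ of $\rho$ with itself. Here $\vartheta=\varrho^{p-1}$, and $N\mathcal Q_2$ is the exponent of the joint Gaussian density. We claim that $\Sigma_2\le2\mathcal S(\rho)$.

Orthogonally to the plane of $m$ and $\tilde m$, the two gradients have correlation $\vartheta$. In that plane the radial components have correlation $\varrho^p$, the mixed ones $\pm\varrho^{p-1}\sqrt{p(1-\varrho^2)}$, and the tangential ones
$$\vartheta_1=\varrho^p-(p-1)\varrho^{p-2}(1-\varrho^2).$$
With $u=p(1-\varrho^2)$, the correlation operator has norm $\theta\le C(1+u)|\varrho|^{p-2}$.

*Distant pairs: $u\ge u_0$.* We have $\mathcal Q_2\ge2\mathcal Q_1/(1+\theta)$. By Pinsker's inequality the mutual information of $\pi$ is at least $q^2\varrho^2/2$. Thus
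$$\Sigma_2\le2\mathcal S-q^2\varrho^2/2+C\theta\le2\mathcal S,$$
if $u_0$ is a large absolute constant and $p$ is large.

*Close pairs: $u<u_0$.* Take first $\varrho>0$. Since $1-\vartheta\ge(p-1)\varrho^{p-2}(1-\varrho)$, we have $0\le\vartheta-\vartheta_1\le\frac52(1-\vartheta)$. So every pair of nonradial components has covariance at most $\mathsf C$, the matrix with eigenvalues $a(1+\vartheta)$ and $\frac72a(1-\vartheta)$ on the vectors $(1,1)$ and $(1,-1)$.

The nonradial parts of the prescribed gradients are $z$ and $\tilde z$. Let $z^\circ$ be $\tilde z$ after the plane rotation that takes the direction of $\tilde m$ to that of $m$. Put $v=\mathsf C_{11}\le3a$, $v'=\det\mathsf C/v$ and $j=\mathsf C_{12}/v$. Dropping the radial components gives
$$\mathcal Q_2\ge\frac{\langle z^2\rangle}{2v}+\frac{\omega^2}2,\qquad\omega^2=\frac{\langle(z^\circ-jz)^2\rangle}{v'}.$$

In this range $v'$ is at least a constant times $ap(1-\varrho)$. By Eq. (C1), the difference
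$$\tilde y-\Delta m-z^\circ=\Delta(\tilde m-m)+\tilde z-z^\circ$$
has mean square $o(v')$. Since $\Delta m+jz$ is a function of $y$,
$${\rm Ent}(\tilde y|y)-\tfrac12\log(2\pi v')-\tfrac12\omega^2\le\tfrac12+\log(\omega+o(1))-\tfrac12\omega^2\le o(1).$$
Adding Eq. (B3), and using $vv'=\frac72a^2(1-\vartheta^2)$, we obtain
$$\Sigma_2\le\log2+\tfrac12\log\tfrac72+o(1)<2\mathcal S.$$
For $\varrho<0$ we replace $\tilde m$ by $-\tilde m$, which at most changes the sign of $j$. The claim is proved.

*High probability.* Fix $\eta>0$. For a small enough ball, Lemma 5 and the Paley–Zygmund inequality give $\mathbb P(X\ge\mathbb EX/2)\ge e^{-\eta^2N}$. By Gaussian concentration, with probability tending to one the couplings lie within Euclidean distance $2\eta\sqrt N$ of this event.

Such a displacement changes $H$, $\nabla H$ and $\nabla^2H$ by $O(\eta N)$, $O(\eta\sqrt N)$ and $O(\eta)$, uniformly on the cube. The constant $\varepsilon$ of Lemma 5 does not depend on $\eta$. For small $\eta$, each robust minimum therefore survives as a distinct minimum within distance $O(\eta\sqrt N/\varepsilon)$. It has nearly the same level and still has $\Lambda>0$. ∎

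*Proof of Theorem 2.* The hypotheses give $1\le\mu\le6\log p$. Take $E^2<\delta_0<\log2$ in Lemma 6. Then $\phi_*\le\phi_E$, and
$$\Sigma_{\rm th}\ge\Sigma(\phi_*)\ge\Sigma(\phi_E)>\log2-\delta_0,$$
which proves (i).

Symmetrizing a profile preserves $\mathcal F,\Lambda,\Theta$ and does not lower $\mathcal S$. So Lemma 7 applies to the profiles found in the proof of Theorem 1(ii). This proves (ii).

For $T\ge\sqrt p/2$, the proof of Theorem 1(iv) applies at any level. It shows that every dominant profile has $\Lambda>0$ and $\Theta\ge0$. By perturbation such a profile is approximated by gapped ones, with converging $\mathcal S$ and $\mathcal F$. Near $\phi_*$, Lemma 7 then gives the lower bound in (iii), and Markov's inequality gives the upper bound. ∎
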